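# The Exact Cost of Saturation in Open World Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PSIPLAN language of Babaian and Schmolze describes incomplete knowledge by ground atoms and ψ-forms, which are universally quantified negative clauses with exceptions. Its update procedure is correct and complete once the state has been saturated. Their time bound for saturating $n$ fixed length ψ-forms of at most $C$ literals against $m$ atoms is $O(nm^C)$. We determine how far this bound can be improved.

For every fixed finite set $\Psi$ of ψ-forms we define a computable integer $k$. In the worst case over sets of $m$ atoms, the smallest saturated state has $\Theta(m^k)$ ψ-forms, and a saturated state within this bound can be computed in time $O(m^k+m)$. The lower bound is unconditional. For $k\ge1$ it also holds for every PSIPLAN state, saturated or not, that exactly describes the result of making the atoms false. When $\Psi$ varies, with constant bounds on literals ($C\ge2$), variables ($V\ge1$), exceptions and predicate arity ($r\ge1$), the optimal bound for both time and size is $\Theta(nm^\kappa)$, where $\kappa=\min\{V,\lfloor rC/(r+1)\rfloor\}$.

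## 1. Introduction

An agent that cannot enumerate the objects around it needs quantified statements to express what it knows. Babaian and Schmolze [4] introduced PSIPLAN for this purpose. A PSIPLAN state consists of ground atoms and ψ-forms, such as *no box other than FragileStuff holds a fragile item*. When the ψ-forms have bounded size, entailment between them takes linear time, and updating a state after an action takes polynomial time.

Both procedures rely on a preprocessing step called *saturation*, which makes explicit the consequences of combining atoms with ψ-forms. Suppose a robot knows that a vase is fragile and that Box5 is a box. It then knows that the vase is not in Box5. If it wraps the vase, so that the vase is no longer fragile, the premises of this inference disappear while the conclusion stays true. The conclusion has to be recorded before the action.

Saturation is the step of [4] whose cost has the clause length in the exponent of the number of atoms. Much of this cost might seem avoidable. Many resolvents subsume one another, one ψ-form can stand for many resolvents, and the ψ-forms restrict which sets of atoms can occur at all. We ask what remains when all these savings are made.

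This paper makes the following contributions.

- We associate with each finite set $\Psi$ of ψ-forms a computable integer $k(\Psi)$, its *fan number*. We construct states with $m$ atoms for which every saturated equivalent has $\Omega(m^{k(\Psi)})$ ψ-forms. If $k(\Psi)\geq1$, the same bound applies to every exact PSIPLAN description of the state after those atoms are made false.
- For each fixed $\Psi$ we give a procedure that saturates in time $O(m^{k(\Psi)}+m)$ and produces $O(m^{k(\Psi)})$ ψ-forms. The optimal exponent is therefore always an integer. The fixed length restriction of [4] is not needed.
- For $n$ ψ-forms of bounded size we replace the exponent $C$ by $\min\{V,\lfloor rC/(r+1)\rfloor\}$ and show that no smaller exponent is possible. With unary predicates the worst exponent is $\lfloor C/2\rfloor$, and with binary predicates it is $\lfloor 2C/3\rfloor$.

### 1.1 Prior Approaches

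The bound $O(nm^C)$ of [4, Section 4.2] counts all resolvents. We know of no earlier improvement of it and no lower bound for it.

A resolvent comes from joining some literals of a clause with the known atoms, so the natural tools are size bounds for joins. Without constraints, the exponent of a join is its fractional edge cover number [2, 3, 10]. Under functional dependencies [12] it is given by the entropic bound, which the recent account [1] describes as not known to be computable. The language of ψ-forms can express functional dependencies and forbidden subgraphs. One might therefore expect the exponent of saturation to be at least as hard to describe.

It is simpler because the world is open. An atom that takes part in a join might instead be unknown, in which case it becomes part of the resolvent. The worst case uses this freedom to take the join apart into independent choices.

### 1.2 A brief look at the result

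**Example 1.1.** The warehouse of [4] is described by
$$\psi=[\neg Box(c)\vee\neg In(g,c)\vee\neg Fragile(g)\ \text{ except }\{c=\mathit{FragileStuff}\}].$$
Here the bound of [4] is $O(m^3)$. Suppose the robot knows of $m/2$ ordinary boxes and $m/2$ fragile items. It knows $\neg In(g,c)$ for each of the $m^2/4$ pairs. A ψ-form stating one of these facts must name both the item and the box, since otherwise it would make the same claim about an object that the robot knows nothing about. So $m^2/4$ ψ-forms are needed.

The example consists of two independent choices, a box and an item, neither of which can be left unnamed. We call such a configuration a 2-fan. Our main theorem says that fans are the only obstacle to fast saturation. There is no 3-fan for $\psi$, so the exact cost is $\Theta(m^2)$.

Section 2 recalls the language. Section 3 defines fans and proves the lower bound, and Section 4 gives the procedure behind the matching upper bound. Section 5 states the resulting complexity of saturation and update. Section 6 reviews related work and Section 7 concludes.

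## 2. The language of ψ-forms

### 2.1 Definitions and notation

We follow [4]. There are infinitely many constants, which denote distinct objects, and no other function symbols. A **ψ-form** is an expression
$$[M\ \text{ except }\ \sigma_1,\dots,\sigma_e].$$
The **main clause** $M$ is a nonempty disjunction of negated atoms. Each **exception** $\sigma_i$ binds some variables of $M$ to constants or to other variables of $M$. The **clauses** of the ψ-form are the ground instances of $M$ that are not ground instances of any $M\sigma_i$, where clauses are compared as sets of literals. The ψ-form asserts all of its clauses.

A ψ-form is **simple** if it has no exceptions. It is **fixed length** if no two literals of $M$ unify after their variables are renamed apart, and **limited form** if no predicate occurs twice in $M$. We write $C$, $V$ and $E$ for bounds on the numbers of literals, variables and exceptions in a ψ-form, and $r\ge1$ for a bound on predicate arity.

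A **state of knowledge** (SOK) is a finite set of ground atoms and ψ-forms. It is **saturated** if each ground atom or ground negative clause that it entails is entailed by one of its members. An action makes finitely many ground atoms true or false. An update is **correct and complete** if the models of the new SOK are exactly the worlds obtained by performing the action in models of the old one.

Running times refer to a RAM with constant time access to tables indexed by tuples of symbols of bounded length. Using search trees instead adds a logarithmic factor.

### 2.2 ψ-forms as sets of violations

We identify a world with its set of true atoms, and a ground negative clause with the set of atoms it negates. A world then falsifies a clause exactly when it contains it.

Fix a finite set $\Psi$ of ψ-forms that has at least one clause, and let $K$ be the set of constants occurring in $\Psi$. A **violation** is a clause of a member of $\Psi$. A possibly infinite set of ground atoms is **consistent** if it contains no violation.

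We write $\operatorname{con}(X)$ for the set of constants *outside $K$* that occur in $X$. A **renaming** is an injective map on constants that fixes $K$. Renamings take violations to violations. A **new** constant is one that occurs in nothing considered so far.

**Observation 2.1.** *Let $A$ be a consistent set of atoms. Then $\Psi\cup A$ entails no atoms outside $A$, and it entails a clause $X$ if and only if $X\cup A$ is inconsistent. A ψ-form entails $X$ if and only if one of its clauses is a subset of $X$.*

*Proof.* Consider the worlds $A$, $X\cup A$ and $X$, respectively. Each is the least candidate for a countermodel. ∎

**Observation 2.2.** *Let $X$ be a clause of a ψ-form $\varphi$. Let $\pi$ replace some constants that do not occur in the main clause of $\varphi$ by distinct constants that occur in neither $\varphi$ nor $X$. Then $\pi X$ is a clause of $\varphi$.*

*Proof.* The set $\pi X$ is an instance of the main clause. Suppose it is also an instance of an exception clause. Replacing the introduced constants by the original ones leaves that exception clause unchanged and turns $\pi X$ into $X$. Then $X$ would be an exception too. ∎

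**Observation 2.3.** *Let $N\supseteq K$ be a finite set of constants and $X$ a nonempty finite set of ground atoms. There is a ψ-form $\langle X\rangle_N$ whose clauses are the images of $X$ under the permutations of constants that fix $N$. It is fixed length if $X$ is contained in a clause of a fixed length member of $\Psi$.*

*Proof.* Replace the $v$ constants of $X$ outside $N$ by variables $x_1,\dots,x_v$. Take as exceptions all $\{x_i=x_j\}$ with $i<j$ and all $\{x_i=c\}$ with $c\in N$. Every instance other than the stated images is an exception. The stated images have $v$ constants outside $N$ and the exceptions have fewer, so no image is an exception.

Under the last hypothesis, the literals of the main clause are instances of distinct literals of a fixed length clause. Hence no two of them unify. ∎

## 3. Fans

### 3.1 The fan number

Let $X,G_1,\dots,G_k$ be sets of ground atoms, possibly infinite. For each $i$, let $P_i\subseteq\operatorname{con}(G_i)$ be disjoint from $\operatorname{con}(G_j)$ for all $j\ne i$. We call $G_i$ a **blade** and $P_i$ its **tip**.

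For $l=1,2,\dots$, the **copy** $G_i^l$ is obtained from $G_i$ by replacing $P_i$ with a set $P_i^l$ of new constants. Let $G^*$ be the union of all copies of all blades. An atom of $G_i$ with no constant in $P_i$ belongs to every copy of $G_i$, and hence to $G^*$.

**Definition 3.1.** These data form a **$k$-fan** if

- **(F1)** $X\cup G^*\cup G_1\cup\dots\cup G_k$ is inconsistent, and
- **(F2)** for each $i$, the set $X\cup G^*\cup\bigcup_{j\ne i}G_j$ is consistent.

The **fan number** $k(\Psi)$ is the largest $k\ge1$ for which a $k$-fan exists, and is $0$ if there is none.

Thus every blade is needed for the contradiction, and no supply of copies can take its place. In Example 1.1, take $X=\{In(a,b)\}$, with blades $\{Fragile(a)\}$ and $\{Box(b)\}$ and tips $\{a\}$ and $\{b\}$.

**Lemma 3.2.** *If a $k$-fan exists, then $k\le\min\{V,\lfloor rC/(r+1)\rfloor\}$, and there is a $k$-fan with $|X|+\sum_i|G_i|\le C$. In particular, $k(\Psi)$ is computable.*

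*Proof.* Let $Z$ be a violation given by (F1). By (F2), for each $i$ it contains an atom $a_i\in G_i$ outside $X\cup G^*$. This atom has a constant in $P_i$, so $a_1,\dots,a_k$ are distinct.

Some atom of $Z\cap X$ also has a constant in $P_i$. Otherwise every atom of $Z$ that meets $P_i$ lies in $G_i$. Renaming $P_i$ to a set $P_i^l$ that does not occur in $Z$ would then give a violation contradicting (F2).

So $Z\cap X$ has at most $C-k$ atoms and meets $k$ disjoint tips, which gives $k\le r(C-k)$. Also $k\le|\operatorname{con}(Z)|\le V$.

For each atom of $Z$, keep one atom of $X$ or of a blade that equals it or has it as a copy. Delete all other atoms, and restrict each tip to what remains of its blade. This preserves (F1) and (F2) and leaves at most $C$ atoms.

Up to renaming there are finitely many candidates of this size over the predicates of $\Psi$. Both conditions can be tested with $C$ copies of each blade, because a violation has at most $C$ atoms. ∎

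### 3.2 Simple limited form ψ-forms

For a single ψ-form of the simplest kind, the fan number can be read from the clause. Call a set of literals of a clause **separable** if each member has a variable that occurs in no other member but does occur in a literal outside the set.

**Theorem 3.3.** *If $\psi$ is simple and limited form, then $k(\{\psi\})$ is the largest size of a separable set of its literals.*

*Proof.* Given a separable set, instantiate all variables by distinct new constants. Make each chosen atom a blade, whose tip is the value of its distinguished variable. Let $X$ consist of the other atoms. Then (F1) holds. Every violation must use all of $X$, which forces each distinguished variable to take its original value. It must therefore use every blade, and (F2) follows.

Conversely, take a $k$-fan and a violation $M\theta$ given by (F1). Let $S_i$ be the set of literals whose atoms under $\theta$ lie in $G_i\setminus X$ and meet $P_i$. Consider the variables of these literals whose values are in $P_i$.

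One of these variables must also occur in a literal whose atom is in $X$. If not, they occur only in $S_i$. Redirecting their values to $P_i^1$ would then give a violation contradicting (F2).

For each $i$, choose such a variable and a literal of $S_i$ containing it. Since $P_i$ avoids the other blades, the $k$ chosen literals form a separable set. ∎

**Corollary 3.4.** *Computing the fan number is NP-hard, even for one simple limited form ψ-form with predicates of arity at most three.*

*Proof.* Given a graph, use one variable for each edge. For each vertex use a literal with its own predicate, whose arguments are the incident edges. A set of vertices is separable exactly when its complement is a dominating set. Minimum dominating set is NP-hard in graphs of maximum degree three [11]. ∎

### 3.3 The lower bound

The states in the next theorem may contain ψ-forms of any length, with any number of variables and exceptions.

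**Theorem 3.5.** *Let $k=k(\Psi)\ge1$ and $m\ge C(C+1)$. There is a consistent set $A$ of at most $m$ atoms such that each of the following contains at least $\lfloor m/C\rfloor^k$ ψ-forms:*

1. *every saturated SOK equivalent to $\Psi\cup A$;*
2. *every SOK that is a correct and complete update of $\Psi\cup A$ after all atoms of $A$ are made false.*

*Proof.* Take a $k$-fan with at most $C$ atoms and put $p=\lfloor m/C\rfloor\ge C+1$. Let
$$A=\bigcup_{i=1}^k\ \bigcup_{l=1}^p G_i^l .$$
This set has at most $m$ atoms and is consistent by (F2). For $\vec l\in\{1,\dots,p\}^k$, obtain $X_{\vec l}$ from $X$ by replacing each $P_i$ with $P_i^{l_i}$. It has two properties.

- **(a)** $X_{\vec l}\cup A$ is inconsistent. A violation given by (F1) uses at most $C$ copies of each blade. Rename $G_i$ to $G_i^{l_i}$, and rename those copies to other copies in $A$.
- **(b)** If $\pi$ replaces one set $P_i^{l_i}$ by new constants, then $\pi X_{\vec l}\cup A$ is consistent. Indeed, it can be renamed into the $i$-th set of (F2).

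Let $s$ be a state of either kind. We claim that:

- **(c)** for each $\vec l$, some clause of a ψ-form of $s$ is contained in $X_{\vec l}\setminus A$;
- **(d)** if a clause $Y$ of a ψ-form of $s$ is disjoint from $A$, then $Y\cup A$ is inconsistent.

In case 1, the clause $X_{\vec l}\setminus A$ is nonempty, and it is entailed by (a). Both claims then follow from saturation and Observation 2.1.

In case 2, the models of $s$ are the sets $w\setminus A$ with $w\supseteq A$ consistent. One of these is empty, so $s$ contains no atoms. By (a), the world $X_{\vec l}\setminus A$ is not a model, which gives (c). If $Y$ is disjoint from $A$ and $Y\cup A$ is consistent, then the world $Y$ is a model, so $Y$ cannot be a clause of $s$. This gives (d).

Now fix $\vec l$. Let $Y\subseteq X_{\vec l}\setminus A$ be a clause of some $\varphi\in s$. Suppose the main clause of $\varphi$ has no constant in $P_i^{l_i}$. Replace that set by new constants. By Observation 2.2, the resulting set $\pi Y$ is a clause of $\varphi$. It is disjoint from $A$, and $\pi Y\cup A$ is consistent by (b). This contradicts (d).

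The main clause of $\varphi$ therefore meets $P_i^{l_i}$ for every $i$. It meets no other $P_i^l$, because all its constants occur in $Y$. Hence $\varphi$ determines $\vec l$, and $s$ has at least $p^k$ ψ-forms. ∎

## 4. Saturating with few atoms at a time

We now show that when there is no large fan, every inference can be found close to a small set of atoms. Throughout this section $k=k(\Psi)$, and *bounded* means bounded by a function of $\Psi$.

Let $A$ be a set of $m$ atoms, not necessarily consistent. Atoms whose predicates do not occur in $\Psi$ play no part and are set aside. Put
$$q=C\,2^r,\qquad t=rC(q+2)+1 .$$

The idea is to distinguish two ways of extending a few known constants to an atom. If the extensions are concentrated on a few further constants, those constants can be looked up. If there are many disjoint extensions, they behave like the copies of a blade.

### 4.1 Faces and colors

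A **face** is the empty set or a subset of $\operatorname{con}(a)$ for some $a\in A$. There are $O(m+1)$ faces. We fix an order on the constants and write faces as increasing tuples. For a set $J$ of positions, $F[J]$ is the corresponding subtuple of $F$.

Each face $F$ receives a **color** $\operatorname{col}_d(F)$ at each depth $d\ge0$. The color $\operatorname{col}_0(F)$ records $|F|$ and the atoms $a\in A$ with $\operatorname{con}(a)\subseteq F$, with each constant of $F$ replaced by its position.

A **slot** of depth $d$ is a pair $\sigma=(\gamma,J)$, where $\gamma$ is a color of depth $d$ and $J$ is a proper subset of its positions. A face $F$ **fills** $\sigma$ at $I$ if $\operatorname{col}_d(F)=\gamma$ and $F[J]=I$.

We build a list $L(I,\sigma)$ by scanning the faces $F$ that fill $\sigma$ at $I$. A face $F$ is appended if the list has fewer than $t$ members and $F\setminus I$ is disjoint from all of them. The slot is **frequent** at $I$ if the list reaches length $t$. Finally,
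$$\operatorname{col}_{d+1}(F)=\Bigl(\operatorname{col}_d(F),\ \{(J,\sigma):\sigma\text{ is a slot of depth }d\text{ that is frequent at }F[J]\}\Bigr).$$

By induction, the number of possible colors of depth at most $q$ is bounded. The construction of the lists gives the following.

**Observation 4.1.** *If $F$ fills $\sigma$ at $I$ and $\sigma$ is not frequent at $I$, then some member of $L(I,\sigma)$ contains a constant of $F\setminus I$.* ∎

### 4.2 The procedure

> **Localize**$(A)$
>
> 1. Compute the colors and lists of depth at most $q$.
> 2. For each $S\subseteq A$ with $|S|\le k$:
>    - Set $N_0=\operatorname{con}(S)$.
>    - For $j=0,\dots,rC+q-1$, form $N_{j+1}$ by adding to $N_j$ all constants in the lists $L(I,\sigma)$, where $I\subseteq N_j$ is a face and $\sigma$ has depth at most $q$.
>    - Output $W_S=\{a\in A:\operatorname{con}(a)\subseteq N_{rC+q}\}$.

Step 1 makes a bounded number of passes over the faces. In step 2, every $N_j$ and $W_S$ has bounded size and is found by a bounded number of table accesses. The procedure thus outputs $O(m^k)$ sets of bounded size in time $O(m^k+m)$.

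**Theorem 4.2.** *For every finite set $X$ of ground atoms, if $X\cup A$ is inconsistent, then $X\cup W_S$ is inconsistent for some output $W_S$.*

The next two subsections prove this theorem. We fix $X$ for the rest of the section.

### 4.3 Unfolding a color

A color describes a tree of atoms. Its **nodes** are pairs $(\gamma,f)$, where $\gamma$ is a color and $f$ is a tuple of distinct constants outside $K$ of the matching length.

- The atoms of the node are those recorded in the depth 0 part of $\gamma$, with $f$ substituted for the positions.
- For each pair $(J,(\delta,J'))$ recorded at any depth in $\gamma$, the node has infinitely many children $(\delta,f')$. In each child, $f'[J']=f[J]$ and the other entries of $f'$ are new constants.

Let $T_d(F)$ be the set of all atoms in the tree with root $(\operatorname{col}_d(F),F)$. This tree has height at most $d$. The tree of depth $d+1$ consists of the tree of depth $d$ together with further children of the root, which come from the frequent slots of depth $d$.

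For a set $H$ of faces, put
$$U_d(H)=\bigcup_{F\in H}T_d(F).$$
All new constants here are distinct and lie outside $K\cup\operatorname{con}(A\cup X)$.

The atoms of $U_d(H)$ need not belong to $A$. The next lemma shows that a violation among them can be folded back into $A$.

**Lemma 4.3.** *Suppose $d\le q$, $|\bigcup H|\le rC$, and $X\cup U_d(H)$ is inconsistent. If $\bigcup H\subseteq N_{rC}$ in the run for $S$, then $X\cup W_S$ is inconsistent.*

*Proof.* Let $Z\subseteq X\cup U_d(H)$ be a violation. Choose a node for each atom of $Z\setminus X$, and include all ancestors of these nodes. At most $Cq$ of the chosen nodes are not roots.

Working downward, we map each chosen node, position by position, onto a face of the same color. Roots are mapped to themselves.

Consider a child with slot $\sigma$ whose parent has been mapped. Let $I$ be the image of the constants it inherits. The parent's image has the parent's color, so $\sigma$ is frequent at $I$. The $t$ members of $L(I,\sigma)$ are pairwise disjoint outside $I$.

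We choose a member whose constants outside $I$ avoid $\operatorname{con}(Z\cap X)$, the set $\bigcup H$, and all constants chosen earlier. This is possible because at most $rC+rC+rCq<t$ constants have to be avoided.

The resulting map is injective and fixes $\operatorname{con}(Z\cap X)$ and $\bigcup H$, so it takes $Z$ to a violation. Since colors are preserved, it takes the atoms of each chosen node to atoms of $A$. A node at distance $j$ from its root is mapped into $N_{rC+j}$. Hence the image of $Z$ lies in $X\cup W_S$. ∎

### 4.4 Proof of Theorem 4.2

**Step 1: simplifying the violation.** Let $Z_0\subseteq X\cup A$ be a violation. Start with $d=0$, and let $H$ consist of all subsets of the sets $\operatorname{con}(a)$ with $a\in Z_0\setminus X$. Then $X\cup U_0(H)$ is inconsistent, $|H|\le q$ and $|\bigcup H|\le rC$.

As long as $H$ has a maximal member $F$ for which $X\cup U_{d+1}(H\setminus\{F\})$ is inconsistent, remove $F$ and increase $d$ by one. The family $H$ stays closed under subsets. When the process stops, we have $d\le q$ and
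$$X\cup U_d(H)\ \text{ is inconsistent,}\tag{1}$$
$$X\cup U_{d+1}(H\setminus\{F\})\ \text{ is consistent for every maximal }F\in H.\tag{2}$$

**Step 2: choosing faces that determine the rest.** Call $D\subseteq\bigcup H$ **closed** if, for every $F\in H$ with $F\not\subseteq D$, the slot of depth $d$ that $F$ fills at $F\cap D$ is frequent there. Call a family of maximal members of $H$ **sufficient** if $\bigcup H$ is the only closed set containing all of them.

The family of all maximal members is sufficient. Choose an inclusion-minimal sufficient family $F_1,\dots,F_s$.

By minimality, for each $i$ there is a closed set $D_i\ne\bigcup H$ that contains every $F_j$ with $j\ne i$. By sufficiency it does not contain $F_i$. Put $I_i=F_i\cap D_i$. Then:

- $I_i$ is a proper subset of $F_i$;
- $F_i\setminus I_i$ is disjoint from $F_j$ for all $j\ne i$;
- the slot $\sigma_i$ of depth $d$ that $F_i$ fills at $I_i$ is frequent at $I_i$.

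**Step 3: these faces form a fan.** Suppose $s\ge1$, and define
$$G_i=T_d(F_i),\qquad P_i=\operatorname{con}(G_i)\setminus I_i,\qquad X'=X\cup U_d(H\setminus\{F_1,\dots,F_s\}).$$
The tip $P_i$ consists of constants of $F_i\setminus I_i$ and new constants of $T_d(F_i)$, so it avoids the other blades. We show that $X'$ and these blades form an $s$-fan.

Condition (F1) follows from (1). The $i$-th set of (F2) is
$$X\cup U_d(H\setminus\{F_i\})\cup G^*.\tag{3}$$

Each $I_j$ belongs to $H$. It differs from $F_i$, because $I_j$ is not maximal in $H$. Since $\sigma_j$ is frequent at $I_j$, the root of $T_{d+1}(I_j)$ has infinitely many children for this slot, in addition to its children in $T_d(I_j)$. Up to renaming new constants, the atoms of the subtree at each such child form a copy of $G_j$.

Thus a renaming of new constants embeds (3) in $X\cup U_{d+1}(H\setminus\{F_i\})$. That set is consistent by (2). So (F2) holds, and $s\le k$.

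**Step 4: the procedure finds the rest.** For each $F_i$ choose an atom of $A$ that contains its constants, and let $S$ be the set of these atoms. Then $|S|\le k$, also when $s=0$.

In the run for $S$, consider the sets $B_j=N_j\cap\bigcup H$. Each of them contains $F_1,\dots,F_s$. If $B_j\ne\bigcup H$, then $B_j$ is not closed. So some $F\in H$ fills an infrequent slot of depth $d$ at $F\cap B_j$. By Observation 4.1, a constant of $F\setminus B_j$ enters $N_{j+1}$.

Since $|\bigcup H|\le rC$, it follows that $\bigcup H\subseteq N_{rC}$. Lemma 4.3 and (1) now show that $X\cup W_S$ is inconsistent. ∎

## 5. Complexity of saturation and update

### 5.1 A fixed set of ψ-forms

**Theorem 5.1.** *Fix $\Psi$ and let $k=k(\Psi)$. Given a set $A$ of at most $m$ atoms, one can in time $O(m^k+m)$ either report that $\Psi\cup A$ is unsatisfiable or compute a saturated equivalent. This equivalent consists of $A$ and $O(m^k)$ ψ-forms of bounded size, which are fixed length if the members of $\Psi$ are. Both the time and the number of ψ-forms are optimal in the worst case, up to factors depending on $\Psi$.*

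*Proof.* Run Localize$(A)$. By Theorem 4.2 with $X=\emptyset$, the set $A$ is inconsistent exactly when some output is. This is tested in bounded time per output.

Suppose $A$ is consistent. For each output $W$, put $N=K\cup\operatorname{con}(W)$ and form the ψ-forms
$$\langle Z\setminus W\rangle_N,\qquad Z\text{ a violation}.$$
The set $Z\setminus W$ is nonempty because $W$ is consistent. There are boundedly many violations up to permutations fixing $N$, so this yields boundedly many ψ-forms in bounded time. Let $s$ consist of $A$ and all these ψ-forms.

Each clause of $\langle Z\setminus W\rangle_N$ is inconsistent together with $W$, so $\Psi\cup A$ entails $s$.

Conversely, let $X$ be a clause entailed by $\Psi\cup A$. By Observation 2.1 and Theorem 4.2, $X\cup W$ contains a violation $Z$ for some output $W$. Then $Z\setminus W\subseteq X$, so $\langle Z\setminus W\rangle_N$ entails $X$. This applies in particular to all clauses of $\Psi$. Hence $s$ is equivalent to $\Psi\cup A$ and is saturated. The claim about fixed length follows from Observation 2.3.

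For $k\ge1$, the number of ψ-forms is optimal by Theorem 3.5. For $k=0$, at least one ψ-form is needed. Any procedure must write these ψ-forms and the atoms of $A$, so the time is optimal too. ∎

The exponent belongs to the whole set $\Psi$. Further knowledge can lower it by an arbitrary amount.

**Example 5.2.** By Theorem 3.3, the ψ-form
$$[\neg R_1(u,x_1)\vee\dots\vee\neg R_j(u,x_j)\vee\neg O(u,x_1,\dots,x_j)]$$
has fan number $j$. Now add, for each $i$, the functional dependency $[\neg R_i(u,x)\vee\neg R_i(u,y)\text{ except }\{x=y\}]$.

Suppose there is a fan with at least two blades, and take $Z,a_1,a_2$ as in the proof of Lemma 3.2. Then $Z$ has at least three atoms, so it is an instance of the long clause. The value of $u$ occurs in both $a_1$ and $a_2$, so it lies in no tip.

One of $a_1,a_2$ is an $R_i$ atom, and its second argument must lie in its tip. Two copies of this atom violate a functional dependency, contradicting (F2). So the fan number is at most one, and saturation takes linear time.

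### 5.2 Varying the ψ-forms

**Theorem 5.3.** *Fix $C\ge2$, $V\ge1$, $r\ge1$ and $E\ge0$, and let*
$$\kappa=\min\{V,\lfloor rC/(r+1)\rfloor\}.$$
*A satisfiable SOK with $m\ge1$ atoms and $n\ge1$ ψ-forms within these bounds can be saturated in time $O(nm^\kappa)$. For all $n\ge1$ and $m\ge C(C+1)$, there is such an SOK, with at most $m$ atoms and only simple limited form ψ-forms, whose saturated equivalents all have at least $n\lfloor m/C\rfloor^\kappa$ ψ-forms.*

*Proof.* Apply Theorem 5.1 to each ψ-form separately and take the union of the results. Every violation comes from a single ψ-form, so the union is saturated. Each fan number is at most $\kappa$ by Lemma 3.2, and $\kappa\ge1$. Up to renaming predicates and constants there are finitely many ψ-forms within the bounds, so the hidden factors are uniform.

For the lower bound, split the variables $x_1,\dots,x_\kappa$ into $g=\lceil\kappa/r\rceil$ tuples $\vec y_1,\dots,\vec y_g$ of length at most $r$. For $e=1,\dots,n$, let
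$$\psi_e=[\neg R_1(x_1)\vee\dots\vee\neg R_\kappa(x_\kappa)\vee\neg O_{e,1}(\vec y_1)\vee\dots\vee\neg O_{e,g}(\vec y_g)].$$
Since $\kappa\le r(C-\kappa)$, this clause has at most $C$ literals.

The literals $\neg R_i(x_i)$ are separable, so the proof of Theorem 3.3 gives a $\kappa$-fan for each $e$. These fans have the same blades. Each is a fan for the whole set $\{\psi_1,\dots,\psi_n\}$, since it contains no atom $O_{e',j}(\cdot)$ with $e'\ne e$.

The proof of Theorem 3.5 therefore uses the same set $A$ for every $e$. For each $e$ it finds $\lfloor m/C\rfloor^\kappa$ ψ-forms that use only the predicates $O_{e,1},\dots,O_{e,g}$. These families are disjoint. ∎

### 5.3 SOK update

We use two results of [4] about fixed length ψ-forms. First, their update rule is correct and complete for an executable action in a satisfiable saturated SOK, and it preserves saturation [4, Section 4.5]. Second, removing from a ψ-form the clauses entailed by one ground literal leaves at most one ψ-form, obtained by adding exceptions [4, Section 3.4]. The rule consists of such removals, followed by the addition of the action's effects.

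**Corollary 5.4.** *Fix a set $\Psi$ of fixed length ψ-forms with $k=k(\Psi)\ge1$. Start from $\Psi$ and a consistent set of at most $m$ atoms, and perform executable actions with at most $m$ effects in total. In the worst case, the smallest correct and complete updated SOK has $\Theta(m^k)$ ψ-forms.*

*Proof.* For the upper bound, apply Theorem 5.1 and then the update rule. The number of ψ-forms grows by at most one per effect. The lower bound is part 2 of Theorem 3.5, where the atoms may be made false one at a time. ∎

Postponing saturation, or replacing it with another update method, therefore cannot lower the exponent while the result remains an exact PSIPLAN state.

Our last example shows that integrality depends on $\Psi$ being fixed. It fails when the exceptions can grow with the atoms and so close part of the world.

**Example 5.5.** The ψ-form $[\neg R(x,y)\vee\neg S(y,z)\vee\neg T(x,z)\vee\neg O(x,y,z)]$ has fan number 2. Add three ψ-forms stating that $R$, $S$ and $T$ are false except on the atoms of $A$.

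A saturated equivalent consists of $A$, these three ψ-forms, and $[\neg O(a,b,c)]$ for each triangle $R(a,b),S(b,c),T(a,c)$ in $A$. There are $O(m^{3/2})$ triangles [3].

Complete relations between three disjoint sets attain this bound. By Observation 2.2, a ψ-form containing the clause $\neg O(a,b,c)$ must name all three constants in its main clause. The worst-case number of ψ-forms is thus $\Theta(m^{3/2})$.

## 6. Related Work

### 6.1 Prime implicates and progression

Saturation is a first-order form of compilation into prime implicates, which Finzi, Pirri and Reiter [9] also use for open world planning. Bounds on the number of prime implicates, starting with Chandra and Markowsky [5], count propositional clauses. Here the prime implicates are generally infinite in number, and the quantity of interest is the number of quantified patterns needed to cover them.

Liu and Lakemeyer [16] study progression after actions with local effects, and Classen and Liu [6] give upper bounds on the size of first-order progressions. Their target languages are richer than PSIPLAN. In particular, they can say that a variable takes one of several listed values, which a main clause cannot. Our lower bounds concern PSIPLAN states and do not apply to those languages.

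### 6.2 Sunflowers and integer exponents

The greedy lists of Section 4.1 come from the sunflower lemma of Erdős and Rado [8]. Their use to replace many witnesses by a few follows Monien's representative families [17]. Related reductions are used to evaluate conjunctive queries with inequalities [15]. The trees of Section 4.3 are a version of guarded unravelling [13].

Integer exponents are known for subgraph counts in sparse graphs. Nešetřil and Ossona de Mendez [18] obtain them for nowhere dense classes, and Huynh, Joret and Wood [14] for graphs on a fixed surface, extending a question of Eppstein [7]. Their lower bounds multiply independent parts of a pattern, and fans borrow this construction. Those theorems assume sparse host graphs. Our sets of atoms may be dense, and their joins may have fractional exponents, as in Example 5.5. The integer exponent here comes from allowing unused atoms to move into the resolvent, as happens when $X$ is enlarged to $X'$ in Section 4.4.

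## 7. Conclusions

We have determined how far the saturation bound of PSIPLAN can be improved.

- For each fixed set of ψ-forms, the optimal exponent of the number of atoms in the count of ψ-forms is the fan number, a computable integer. Saturation can be carried out in time proportional to the worst-case size of its output.
- For fixed length ψ-forms with positive fan number, the same exponent governs the number of ψ-forms in the smallest exact updated state.
- For $n$ ψ-forms with bounded parameters, the optimal bound is $\Theta(nm^\kappa)$, where $\kappa=\min\{V,\lfloor rC/(r+1)\rfloor\}$.

The factors hidden in our upper bounds grow very quickly with $C$ and $r$, because colors are nested to depth $C2^r$. It remains open whether the optimal exponent can be reached with factors small enough for use in a planner. Our lower bounds also leave open the optimal cost of answering a single entailment query without constructing a saturated state.
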